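# Almost first-order averaging and the price of an unknown generator for nondegenerate Markov regime-switching control under Tsallis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of a diffusion whose drift and volatility depend on the action and on an observed, irreducible, finite Markov chain. The action set is compact, the coefficients are bounded and smooth, and the diffusion is uniformly nondegenerate. The reward includes Tsallis entropy of index $p\ge1$ at temperature $\gamma\ge0$. Let $\varepsilon\le1/2$ bound the mixing times of the chain and of its time reversal. We prove that the optimal value is within $C\varepsilon\log(1/\varepsilon)$ of the solution of a single averaged Hamilton–Jacobi–Bellman equation. The constant does not depend on $p$, $\gamma$, the generator or the number of regimes. The rate is optimal up to the logarithm, and it holds although the averaged solution need not have a Lipschitz Hessian. We then consider an agent who knows the coefficients but not the generator, and who has one episode. For fixed $\gamma>0$, the minimax regret has order $\varepsilon\log(1/\varepsilon)$ when $1\le p\le2$, and order $\varepsilon^{p/(2p-2)}$ when $p>2$.

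## 1. Introduction

The exploratory formulation of Wang, Zariphopoulou and Zhou [19] and the q-function of Jia and Zhou [11] underlie much of continuous-time reinforcement learning. Bo et al. [4] developed q-learning under Tsallis entropy. Zhang, Li, Xiong and Zhang [23] carried it to Markov regime-switching systems, seeking a method that is not tied to mean–variance problems; see also [24]. Their value function solves a system of Hamilton–Jacobi–Bellman (HJB) equations, one for each regime, coupled through the generator $Q$. Their algorithms list $Q$ among the inputs, and their parametrizations are built from it. This raises two questions. How much does the optimal value depend on $Q$? What does it cost not to know $Q$?

When regimes change quickly, one expects only the stationary law $\nu$ to matter. This is the averaging principle of two-time-scale control; see Sethi and Zhang [17], Yin and Zhang [22], and Alvarez and Bardi [1]. Rates are available for first-order equations [16, 17]. For a smooth second-order Hamiltonian, such as the Shannon one at a fixed temperature, the corrector method [7, 12] gives an error of the order of the mixing time $\varepsilon$.

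That method uses four space derivatives of the averaged value $U$. With controlled volatility, the estimate that is uniform in the temperature is only the Evans–Krylov $C^{2+\mu}$ bound, with a small $\mu>0$. Inserting it in the corrector method gives $\varepsilon^{\mu/2}$. Moreover, Hessians of solutions of Bellman equations can fail to be Lipschitz [6, 9]. We know of no earlier rate close to $\varepsilon$ for general problems with controlled volatility.

We prove three results, assuming compact actions, bounded $C^3$ data and uniform nondegeneracy.

1. The optimal value satisfies $|V-U|\le C\varepsilon\log(1/\varepsilon)$. Up to the same error, the loss of every control is comparable to its expected gap in the averaged q-function (Theorem 3.6 and Corollary 3.7). The constant is independent of $\gamma\ge0$, $p$, $Q$ and the number of regimes.
2. Fix $\gamma>0$ and suppose that only $Q$ is unknown. Acting greedily with the empirical regime frequencies has one-episode regret $O(\varepsilon\log(1/\varepsilon))$ for $p\le2$ and $O(\varepsilon^{p/(2p-2)})$ for $p>2$, for any number of regimes (Theorem 4.1).
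3. In the worst case over models, no learning rule improves these orders, including the logarithm (Theorem 5.1).

The main step concerns regularity. Mollifying a solution of a convex equation gives an approximate supersolution. This is Krylov's device [14], developed further in [2], and the slack in the inequality is usually discarded. We use a kernel whose tail matches the fourth derivatives of the heat kernel. For this kernel the slack dominates, point by point, the error that the missing derivatives would have controlled.

Retaining the terms produced by convexity is in the spirit of Evans's adjoint method [8]. The passage from curvature to fast learning rates is familiar in other models [3, 5, 21]. Our lower bound uses Le Cam's two-point method.

Section 2 formulates the problem. Section 3 introduces the averaged q-function and proves the averaging theorem. Section 4 gives the learning algorithm, Section 5 the examples that establish optimality, and Section 6 concludes.

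## 2. Problem Formulation and Preliminaries

### 2.1. Exploratory formulation

Fix $T>0$, a set of regimes $\mathcal M=\{1,\dots,L\}$, and a compact Euclidean action set $\mathcal A$, normalized to have Lebesgue measure one. Let
$$l_p(u)=\frac{1-u^{p-1}}{p-1}\quad(p>1),\qquad l_1(u)=-\log u,\qquad \operatorname{Ent}(\pi)=\int_{\mathcal A}l_p(\pi)\,\pi\,da .$$
Let $\mathcal P$ be the set of probability densities with finite entropy. Then $\operatorname{Ent}\le0$ on $\mathcal P$, with equality for the uniform density. We write $z=(t,x)$ and $A=\frac12\sigma\sigma^\top$, and use $\circ$ for inner products.

**Assumption 2.1.** The functions $A,b,r$ on $\mathbb R\times\mathbb R^d\times\mathcal M\times\mathcal A$ and $h$ on $\mathbb R^d$ are continuous. They and their $(t,x)$-derivatives up to order three are bounded by $K$. Moreover, $A\ge K^{-1}I$.

This assumption is in force throughout. Set $A_i^\pi(z)=\int A(z,i,a)\pi(a)\,da$, and define $b_i^\pi,r_i^\pi$ similarly.

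A *control* consists of a filtered probability space, a Brownian motion $W$ and an independent Markov chain $\alpha$ relative to that filtration, and a progressively measurable $\mathcal P$-valued process $\pi$. The chain has an irreducible generator $Q$. Starting from $X_t=x$ and $\alpha_t=i$, the state and the objective are
$$dX_s=b^{\pi_s}_{\alpha_s}(s,X_s)\,ds+\big(2A^{\pi_s}_{\alpha_s}(s,X_s)\big)^{1/2}dW_s,$$
$$J(t,x,i;\pi)=\mathbb E\Big[\int_t^T\big(r^{\pi_s}_{\alpha_s}(s,X_s)+\gamma\operatorname{Ent}(\pi_s)\big)ds+h(X_T)\Big].$$
We consider only controls with $J>-\infty$, and put $V=\sup_\pi J$.

Let $\nu$ be the stationary law. For a vector $u=(u_i)$, write $\bar u=\sum_i\nu_iu_i$. The matrix $G=\int_0^\infty(e^{sQ}-\mathbf 1\nu)\,ds$ satisfies $QGu=\bar u\mathbf 1-u$. Define
$$\varepsilon(Q)=\max\Big\{\max_i\sum_j|G_{ij}|,\ \max_j\sum_i\frac{\nu_i}{\nu_j}|G_{ij}|\Big\}.\tag{2.1}$$
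The first entry is at most a universal multiple of the total-variation mixing time. The second is the same quantity for the reversed chain. In the two-time-scale model $Q=Q_0/\delta$, we have $\varepsilon(Q)=\delta\,\varepsilon(Q_0)$.

### 2.2. The averaged HJB equation

For a function $u(t,x)$, put
$$H_i^\pi[u]=A_i^\pi\circ u_{xx}+b_i^\pi\circ u_x+r_i^\pi+\gamma\operatorname{Ent}(\pi),\qquad \mathcal H_i[u]=\sup_{\pi\in\mathcal P}H_i^\pi[u].$$
For a probability vector $\lambda$ on $\mathcal M$, the averaged equation is
$$U^\lambda_t+\sum_i\lambda_i\mathcal H_i[U^\lambda]=0,\qquad U^\lambda(T,\cdot)=h.\tag{2.2}$$

We use the parabolic distance $\|z\|=|t|^{1/2}+|x|$, its balls $B_\rho(z)$, and the corresponding Hölder spaces. From now on, time counts twice in the order of a derivative and in the degree of a polynomial.

The next lemma collects known results: the local maximum principle and the Evans–Krylov theory with Hölder coefficients. See [13], [15, Chapters VII and XIV] and [20].

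**Lemma 2.2.** *Let $F(z,\xi,M)$ be a supremum of functions $A\circ M+b\circ\xi+c$ with $K^{-1}I\le A\le KI$ and $|b|\le K$. Suppose that*
$$|F(z,0,0)|\le K',\qquad |F(z,\xi,M)-F(z',\xi,M)|\le K'\|z-z'\|(1+|\xi|+|M|).$$
*There is $\mu=\mu(d,K)\in(0,1)$ with the following properties.*

*(i) A classical solution of $v_t+F(z,v_x,v_{xx})=0$ in $B_3$ satisfies*
$$\|v\|_{C^{2+\mu}(B_1)}\le C(d,K,K')\big(1+\|v\|_{L^1(B_3)}\big).$$

*(ii) If $\|h\|_{C^3}\le K$, the equation on $[0,T]\times\mathbb R^d$ with terminal value $h$ has a unique bounded classical solution, and $\|v\|_{C^{2+\mu}}\le C(d,K,K',T)$.*

The entropy does not depend on $z$ and has maximum zero. Hence (ii) applies to (2.2), and
$$\|U^\lambda\|_{C^{2+\mu}}\le C(d,K,T)\quad\text{for all }L,\lambda,p,\gamma.\tag{2.3}$$

**Lemma 2.3.** *Let $\gamma>0$ and $\beta=\min\{1,1/(p-1)\}$, with $\beta=1$ for $p=1$. For bounded $w$, the functional $\int w\pi\,da+\gamma\operatorname{Ent}(\pi)$ has the unique maximizer $\pi_w=\zeta(w+\psi_w)$. Here $\psi_w$ is a normalizing constant and*
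$$\zeta(u)=\Big(\frac{p-1}{p\gamma}u\Big)_+^{1/(p-1)}\quad(p>1),\qquad \zeta(u)=e^{u/\gamma}\quad(p=1).$$
*If $|w|,|w'|\le M$ and $\delta=\|w-w'\|_\infty$, then $|\psi_w-\psi_{w'}|\le\delta$ and $\|\pi_w-\pi_{w'}\|_\infty\le C\delta^\beta$. Using $\pi_{w'}$ in place of $\pi_w$ loses at most $C\delta^{1+\beta}$. The constant depends on $M,p,\gamma$.*

*Proof.* The formula is the first-order condition for a strictly concave problem; see [4, 23]. Since $\zeta$ is monotone and both densities have mass one, $|\psi_w-\psi_{w'}|\le\delta$. Comparison with $w=0$ shows that the arguments of $\zeta$ stay in a bounded interval, where $\zeta$ is $\beta$-Hölder. By the optimality of $\pi_{w'}$ for $w'$, the loss is at most $\int(w-w')(\pi_w-\pi_{w'})\,da$. ∎

For $\gamma>0$, let $\pi^\lambda(\cdot\mid z,i)$ be the maximizer in $\mathcal H_i[U^\lambda](z)$. By (2.3) and Lemma 2.3 it is Hölder continuous in $z$, uniformly in $\lambda$. Given the regime path, its martingale problem is therefore well posed [18], so it defines a control.

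## 3. The Averaged q-function and the Loss of a Control

In this section $U=U^\nu$ and $\gamma\ge0$. Unless indicated otherwise, the positive constants $C,c$ depend only on $d,K,T$.

**Definition 3.1.** Put $f_i=\mathcal H_i[U]$. The *averaged q-function* is
$$q^{\rm av}(z,i,a)=A(z,i,a)\circ U_{xx}+b(z,i,a)\circ U_x+r(z,i,a)-f_i(z).$$
The *gap* of a density and the *total gap* of a control are
$$g_i^\pi=-\int\big(q^{\rm av}+\gamma l_p(\pi)\big)\pi\,da=f_i-H_i^\pi[U]\ge0,\qquad \mathcal D(\pi)=\mathbb E\int_t^Tg^{\pi_s}_{\alpha_s}(s,X_s)\,ds.$$

For a vector of functions $u=(u_i)$, write
$$\mathcal E[u]=\mathbb E\int_t^Tu_{\alpha_s}(s,X_s)\,ds,\qquad \mathsf Du_i=|\partial_tu_i|+|\partial_xu_i|+|\partial_{xx}u_i|.$$
A scalar function is identified with a vector of equal entries.

**Lemma 3.2.** *Every control satisfies*
$$J-U=\mathcal E[f-\bar f]-\mathcal D(\pi).\tag{3.1}$$
*Let $\varepsilon>0$ with $\varepsilon\ge\varepsilon(Q)$, and set $\mathsf P=(|G_{ij}|/\varepsilon)$. If $u$ is smooth with bounded derivatives, then*
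$$|\mathcal E[u-\bar u]|\le2\varepsilon\|u\|_\infty+C\varepsilon\,\mathcal E[\mathsf P\,\mathsf Du].\tag{3.2}$$

*Proof.* For (3.1), apply Itô's formula to $U$ and use $U_t+H_i^\pi[U]=f_i-\bar f-g_i^\pi$. For (3.2), apply it to $(Gu)_{\alpha_s}(s,X_s)$. ∎

We must bound $\mathcal E[f-\bar f]$, although (2.3) makes $f$ only Hölder continuous.

### 3.1. A heavy-tailed kernel

Extend $U$ to $\mathbb R^{1+d}$ with $\|U\|_{C^{2+\mu}}\le C$ and $U=0$ for $t\ge T+1$. Define $f_i$ and $g_i^\pi$ everywhere by the same formulas. Then
$$\|f_i\|_{C^\mu}\le C,\qquad |g_i^\pi+\gamma\operatorname{Ent}(\pi)|\le C.\tag{3.3}$$
The residual $\omega=U_t+\bar f$ is bounded, and it vanishes for $t\in[0,T]$.

Let $0<R\le1/16$ and $\Lambda=\log(1/R)$. For $y=(y_0,y')\in\mathbb R\times\mathbb R^d$, put $\langle y\rangle=(R^4+y_0^2+|y'|^4)^{1/4}$, which is comparable to $R+\|y\|$. Define the even probability density
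$$\Phi(y)=c_RR^2\big(\langle y\rangle^{-d-4}+\Lambda\langle y\rangle^{-d-7/2}\big).\tag{3.4}$$
The second term will absorb the errors caused by variable coefficients.

Balls have volume proportional to $\rho^{d+2}$. It follows that $c\le c_R\le C$ and
$$\int\min\{1,\|y\|^2\}\,\Phi(y)\,dy\le CR^2\Lambda.\tag{3.5}$$
In particular, evenness gives $|\Phi*U-U|\le CR^2\Lambda$. We also use three direct consequences of (3.4):

- derivatives of $\Phi$ of order $m\le4$ are bounded by $C\langle y\rangle^{-m}\Phi$;
- $\Phi\ge cR^{-d-2}$ on $B_{16R}$;
- $\Phi$ is *slowly varying*, meaning that its values at two points at distance at most $R$ differ by a factor of at most $C$.

Define
$$S_i=\inf_{\pi\in\mathcal P}\Phi*g_i^\pi,\qquad \kappa(t)=R^2\Lambda+\int\Phi(y)\mathbf 1_{\{t+y_0\notin[0,T]\}}\,dy,\qquad \Omega_i=S_i+\bar S+\kappa.\tag{3.6}$$
Thus $S_i(z)$ is the loss from using one density throughout a weighted neighbourhood of $z$. These functions are nonnegative, bounded by $C$ and slowly varying. Also, by (3.5),
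$$\bar\Omega=2\bar S+\kappa\le2\Omega_i,\qquad \int_0^T\kappa\,dt\le CR^2\Lambda.\tag{3.7}$$

Finally, fix a smooth even probability density $\chi$ supported in $B_1$. Let $\chi_\rho$ be its parabolic rescaling to $B_\rho$.

### 3.2. Regularity controlled by the gap

Fix $z_0=(t_0,x_0)\in[0,T]\times\mathbb R^d$. In this subsection, balls are centred at $z_0$, and $\Omega_i,\bar\Omega$ denote values at $z_0$.

Choose densities $\pi_i$ with $\Phi*g_i^{\pi_i}(z_0)\le S_i(z_0)+R^2$. By (3.3), $|\gamma\operatorname{Ent}(\pi_i)|\le C$. Put
$$k=\sum_i\nu_ig_i^{\pi_i}-\omega,\qquad I_m=1+\int\langle y\rangle^{-d-m}|k(z_0+y)|\,dy\quad(m=3,4).$$
Then $|k|\le C$ and $\Phi*|k|(z_0)\le C\bar\Omega$. Consequently, for every $\iota\in(0,1)$,
$$I_3\le CI_4\le CR^{-2}\bar\Omega,\qquad R^2\Lambda I_3\le\iota\bar\Omega+C_\iota R^2\Lambda.\tag{3.8}$$
For the last inequality, split the integral at $\langle y\rangle=c\iota^2$. Use the second term of (3.4) on the inner region and $|k|\le C$ on the outer region.

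**Lemma 3.3.** *Let $R\le\rho\le1$. For $m=3,4$, let $P_{m-1}$ be a best $L^1(B_\rho)$ approximation of $U$ by a polynomial of degree at most $m-1$. Then*
$$\frac1{|B_\rho|}\int_{B_\rho}|U-P_{m-1}|\le C\rho^mI_m.\tag{3.9}$$
*On $B_\rho$, the derivatives of $P_2$ and $P_3$ of orders one and two are bounded by $C$. Those of $P_3$ of order three are bounded by $CI_3$. In particular,*
$$\mathsf D\big(H_i^\pi[P_3]\big)+\mathsf D(\partial_tP_3)\le CI_3\quad\text{on }B_\rho,\text{ for all }i,\pi.\tag{3.10}$$

*Proof.* The function $U$ solves the linear equation
$$U_t+\sum_i\nu_i\big(A_i^{\pi_i}\circ U_{xx}+b_i^{\pi_i}\circ U_x\big)=-k-r_*,\qquad r_*=\sum_i\nu_i\big(r_i^{\pi_i}+\gamma\operatorname{Ent}(\pi_i)\big).$$
The densities $\pi_i$ are fixed, so the coefficients and $r_*$ have bounded $C^3$ norms.

Let $Z(z,z')$ be the fundamental solution on $-2<t<t'<T+2$, extended by zero to $t\ge t'$. The Gaussian upper bound and interior Schauder estimates [10] bound its $z$-derivatives of order $m\le4$ by $C\|z-z'\|^{-d-m}$. Since $U(T+2,\cdot)=0$, we have $U=\int Z(\cdot,z')(k+r_*)(z')\,dz'$.

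Let $U_1$ be the part of this integral that comes from $k\mathbf 1_{B_{2\rho}}$. Then
$$\frac1{|B_\rho|}\int_{B_\rho}|U_1|\le C\rho^{-d}\int_{B_{2\rho}}|k|\le C\rho^mI_m.$$

By Schauder estimates, the potential of $r_*$ has bounded derivatives up to order four. For $z\in B_\rho$ and $z'\notin B_{2\rho}$, we have $\|z-z'\|\ge\max\{\rho,\,c\langle z'-z_0\rangle\}$. Hence, on $B_\rho$, the derivatives of $U-U_1$ of order three are bounded by $CI_3$, and those of order four by $C\min\{I_4,I_3/\rho\}$. Taylor's formula proves (3.9).

The degree-two Taylor polynomial of $U$ at $z_0$ approximates $U$ within $C\rho^2$ on $B_\rho$. So $P_2$ and $P_3$ are within $C\rho^2$ of it in mean. Likewise, $P_3$ is within $C\rho^3I_3$ of $P_2$ in mean. Equivalence of norms on polynomials gives the derivative bounds, and (3.10) follows. ∎

**Lemma 3.4.** *Let $F_i=\Phi*f_i$. At $z_0$, for all $i$, $\pi$ and $\iota\in(0,1)$,*
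$$\mathsf DF_i\le CR^{-2}\Omega_i,\tag{3.11}$$
$$\big|H_i^\pi[\Phi*U]-\Phi*H_i^\pi[U]\big|\le\iota\bar\Omega+C_\iota R^2\Lambda.\tag{3.12}$$

*Proof.* Use a smooth dyadic partition of unity in $\langle y\rangle$ to write $\Phi=\sum_j\Phi_j+\Phi_\infty$. Here $j\ge0$ ranges over the indices with $\rho_j=2^{j+2}R\le1$. Each $\Phi_j$ is even and supported in $\{\|y\|<\rho_j\}$. Its derivatives of order $m\le4$ are bounded by $Cc_j\rho_j^{-d-2-m}$, where
$$c_j=R^2(\rho_j^{-2}+\Lambda\rho_j^{-3/2}),\qquad \sum_jc_j\le C,\qquad \sum_jc_j\rho_j^2\le CR^2\Lambda.$$
The remainder $\Phi_\infty$ and its derivatives up to order four have $L^1$ norm at most $CR^2\Lambda$.

To prove (3.11), write $f_i=H_i^{\pi_i}[U]+g_i^{\pi_i}$. Since the gap is nonnegative,
$$\mathsf D(\Phi*g_i^{\pi_i})\le CR^{-2}\,\Phi*g_i^{\pi_i}\le CR^{-2}\Omega_i.$$
For the piece $\Phi_j$, take $P_3$ on $B_{\rho_j}$ and write
$$H_i^{\pi_i}[U]=H_i^{\pi_i}[P_3]+A_i^{\pi_i}\circ(U-P_3)_{xx}+b_i^{\pi_i}\circ(U-P_3)_x.$$
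By (3.10), the first term contributes at most $Cc_jI_3$ to $\mathsf DF_i$. In the other two terms, integrate by parts to remove all derivatives from $U-P_3$. By (3.9) they contribute at most $Cc_j\rho_j^{-4}\rho_j^4I_4$. The remainder $\Phi_\infty$ contributes at most $C$. Summing and using (3.8) gives (3.11).

In (3.12) the entropy cancels. Dropping the indices $i,\pi$, the difference is, up to sign, the integral against $\Phi(z-z_0)$ of
$$(A(z)-A(z_0))\circ U_{xx}(z)+(b(z)-b(z_0))\circ U_x(z)+r(z)-r(z_0).$$
For the piece $\Phi_j$, first replace $U$ by $P_2$. The resulting function vanishes at $z_0$ and has bounded derivatives of order two. By evenness, its integral is $O(c_j\rho_j^2)$.

In the terms containing $U-P_2$, integrate by parts. The coefficient differences are $O(\rho_j)$, so these terms are bounded by $Cc_j\rho_j^{-1}\rho_j^3I_3$. The total, including $\Phi_\infty$, is at most $CR^2\Lambda I_3$. Now apply (3.8). ∎

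The next lemma controls $f_i$ itself, without mollification.

**Lemma 3.5.** *For each $i$ there is an affine function $\ell_i(x)$, with slope at most $CR^{-2}\Omega_i$, such that*
$$|f_i(z)-\ell_i(x)|\le C\,\Omega_i\,\big(\|z-z_0\|/R\big)^\mu\quad\text{for }z\in B_R.$$

*Proof.* If $B_{8R}$ is not contained in $(0,T)\times\mathbb R^d$, then $\kappa(t_0)\ge c$. In that case the claim follows from (3.3), with $\ell_i$ constant.

Otherwise take $P=P_3$ on $B_{8R}$ and set $v=U-P$. By (3.8) and (3.9), the mean of $|v|$ on $B_{8R}$ is at most $CR^2\bar\Omega$. Define
$$s_i^\pi=H_i^{\pi_i}[P]-H_i^\pi[P],\qquad e=P_t+\sum_i\nu_iH_i^{\pi_i}[P].$$

*Step 1: bounds on $s_i^\pi$ and $e$.* By (3.8) and (3.10), $\mathsf Ds_i^\pi+\mathsf De\le CR^{-2}\bar\Omega$. So on $B_{7R}$ these functions differ from their convolutions with $\chi_R$ by at most $C\bar\Omega$. Inside the convolutions we may replace $P$ by $U$ at a further cost $C\bar\Omega$, by integration by parts. Thus, on $B_{7R}$,
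$$s_i^\pi=\chi_R*(g_i^\pi-g_i^{\pi_i})+O(\bar\Omega),\qquad e=-\sum_i\nu_i\,\chi_R*g_i^{\pi_i}+O(\bar\Omega).$$
On that ball, $\chi_R*g_i^{\pi_i}\le C\,\Phi*g_i^{\pi_i}(z_0)\le C\Omega_i$. Since gaps are nonnegative,
$$s_i^\pi\ge-C\Omega_i,\qquad |e|\le C\bar\Omega\quad\text{on }B_{7R}.\tag{3.13}$$

*Step 2: the equation for $v$.* Suppose that $w\ge0$ and $|w_t|+|w_{xx}|\le R^{-2}m$ on $B_{7R}$. Taylor's formula at spatial distance $R$ gives $|w_x|\le C(w+m)/R$ on $B_{3R}$. Hence
$$|w(z')-w(z)|\le C\,\frac{\|z-z'\|}R\,(w(z)+m)\quad\text{for }z,z'\in B_{3R}.\tag{3.14}$$
By (3.13), this applies to $s_i^\pi+C\Omega_i$ and to $e+C\bar\Omega$, with $m=C\bar\Omega$. Put
$$\mathcal G_i(z,\xi,M)=\sup_\pi\big\{A_i^\pi(z)\circ M+b_i^\pi(z)\circ\xi-s_i^\pi(z)\big\}.$$
Since $s_i^{\pi_i}=0$, we have $0\le\mathcal G_i(z,0,0)\le C\Omega_i$. For the same reason, only densities with $s_i^\pi(z)\le C(|\xi|+|M|)$ matter in the supremum at $z$. Applying (3.14) to these densities, and then exchanging $z$ and $z'$, gives
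$$|\mathcal G_i(z,\xi,M)-\mathcal G_i(z',\xi,M)|\le C\,\frac{\|z-z'\|}R\,(\Omega_i+|\xi|+|M|)\quad\text{on }B_{3R}.\tag{3.15}$$
By construction,
$$f_i=H_i^{\pi_i}[P]+\mathcal G_i(z,v_x,v_{xx}),\qquad v_t+e+\sum_i\nu_i\mathcal G_i(z,v_x,v_{xx})=0.\tag{3.16}$$

*Step 3: rescaling.* Consider $v(t_0+R^2t,\,x_0+Rx)/(R^2\bar\Omega)$. Its $L^1(B_3)$ norm is at most $C$. By (3.13)–(3.16), it solves an equation covered by Lemma 2.2(i) with $K'=C$.

Therefore $v_x$ and $v_{xx}$ are bounded by $C\bar\Omega$ on $B_R$, and they differ from their values at $z_0$ by at most $C\bar\Omega(\|z-z_0\|/R)^\mu$. By (3.15), the function $\mathcal G_i(z,v_x,v_{xx})$ differs from its value at $z_0$ by at most $C\Omega_i(\|z-z_0\|/R)^\mu$.

Finally, by (3.10), $H_i^{\pi_i}[P]$ is within $CR^{-2}\bar\Omega\|z-z_0\|^2$ of an affine function of $x$ with slope at most $CR^{-2}\bar\Omega$. The first identity in (3.16) completes the proof. ∎

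### 3.3. The averaging theorem

**Theorem 3.6.** *Let Assumption 2.1 hold and let $\theta\in(0,1)$. There is a constant $C_\theta$, depending only on $d,K,T,\theta$, with the following property. For all $p\ge1$, $\gamma\ge0$, $L\ge1$, $\varepsilon\in(0,1/2]$, every irreducible $Q$ with $\varepsilon(Q)\le\varepsilon$, and every control,*
$$\big|U(t,x)-J(t,x,i;\pi)-\mathcal D(\pi)\big|\le\theta\,\mathcal D(\pi)+C_\theta\,\varepsilon\log(1/\varepsilon).$$

*Proof.* Take $R=N\sqrt\varepsilon$, where $N\ge1$ will depend only on $d,K,T,\theta$. If $R>1/16$, the claim follows from (3.1) and the boundedness of $f$. So assume $R\le1/16$. The constants below do not depend on $N$. Put $Y=\mathcal E[\bar\Omega]$.

*Step 1: removing the dependence on rare regimes.* By (2.1), $\mathsf P\mathbf 1\le\mathbf 1$ and $\nu\mathsf P\le\nu$. Hence $\Omega^*=\sum_{n\ge0}2^{-n}\mathsf P^n\Omega$ is bounded and slowly varying, and
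$$\Omega\le\Omega^*,\qquad \mathsf P\Omega^*\le2\Omega^*,\qquad \overline{\Omega^*}\le2\bar\Omega.$$
The vector $u=\chi_R*\Omega^*$ is comparable to $\Omega^*$ and satisfies $\mathsf Du\le CR^{-2}\Omega^*$. Applying (3.2) to it gives
$$\mathcal E[\Omega^*]\le CY+C\varepsilon+CN^{-2}\mathcal E[\Omega^*].$$
For large $N$, it follows that
$$\mathcal E[\Omega]+\mathcal E[\mathsf P\Omega]\le C(Y+\varepsilon).\tag{3.17}$$

*Step 2: averaging errors are small multiples of $Y$.* Let $\tilde f=\chi_{\sqrt\varepsilon}*f$. Convolution with $\chi_{\sqrt\varepsilon}$ preserves affine functions, so Lemma 3.5 gives
$$|f_i-\tilde f_i|+\varepsilon\,\mathsf D\tilde f_i\le CN^{-\mu}\Omega_i.$$
Apply (3.2) to $\tilde f$ and to $F$, and use (3.11) and (3.17). This yields
$$|\mathcal E[f-\bar f]|+|\mathcal E[F-\bar F]|\le C\varepsilon+CN^{-\mu}Y.\tag{3.18}$$
The vector $\chi_R*S$ is comparable to $S$ and satisfies $\mathsf D(\chi_R*S)\le CR^{-2}S$. The same argument therefore gives
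$$\mathcal E[\bar S]\le C\,\mathcal E[S]+C\varepsilon+CN^{-2}Y.\tag{3.19}$$

*Step 3: the slack bounds $Y$.* Let $\tilde U=\Phi*U$. We have
$$\tilde U_t=\Phi*\omega-\bar F,\qquad \Phi*H_i^\pi[U]=F_i-\Phi*g_i^\pi\le F_i-S_i.$$
By (3.12), every density $\pi$ satisfies
$$\tilde U_t+H_i^\pi[\tilde U]\le F_i-\bar F-S_i+\iota\bar\Omega+C_\iota\kappa.$$
Apply Itô's formula to $\tilde U$. Using $|\tilde U-U|\le CR^2\Lambda$ and (3.7), we obtain
$$J-U\le\mathcal E[F-\bar F]-\mathcal E[S]+\iota Y+C_\iota R^2\Lambda.$$
Together with (3.1) and (3.18), this gives
$$\mathcal E[S]\le\mathcal D(\pi)+(\iota+CN^{-\mu})Y+C_\iota R^2\Lambda.$$
By (3.7) and (3.19),
$$Y\le C\mathcal D(\pi)+C(\iota+N^{-\mu})Y+C_\iota R^2\Lambda.$$
Fix $\iota$ small and take $N$ large. Since $Y$ is finite, we conclude that $Y\le C\mathcal D(\pi)+CR^2\Lambda$.

Now (3.1) and (3.18) give
$$|U-J-\mathcal D(\pi)|\le CN^{-\mu}\mathcal D(\pi)+CN^2\varepsilon\log(1/\varepsilon).$$
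Choose $N$ so that $CN^{-\mu}\le\theta$. ∎

**Corollary 3.7.** *Under the assumptions of Theorem 3.6,*
$$\sup_{t,x,i}|V(t,x,i)-U(t,x)|\le C\varepsilon\log(1/\varepsilon),\qquad C=C(d,K,T).$$
*Every control satisfies*
$$\tfrac12\mathcal D(\pi)-C\varepsilon\log(1/\varepsilon)\le V-J\le\tfrac32\mathcal D(\pi)+C\varepsilon\log(1/\varepsilon).\tag{3.20}$$
*If $\gamma>0$, the policy $\pi^\nu$ loses at most $C\varepsilon\log(1/\varepsilon)$.*

*Proof.* We first check that $\inf_\pi\mathcal D(\pi)=0$. Partition space-time into small cells, and choose a nearly maximizing density for each cell and regime. On each interval of a fine time grid, use the density belonging to the current regime and to the cell occupied at the start of the interval. The functions $g_i^\pi$ are Hölder continuous uniformly in $\pi$, so the total gap can be made arbitrarily small.

Theorem 3.6 with $\theta=1/2$ now gives both bounds on $V-U$, and then (3.20). Finally, $\mathcal D(\pi^\nu)=0$. ∎

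**Remark 3.8.** When $\gamma=0$, the proofs of this section remain valid with $\mathcal P$ replaced by the Dirac masses. They therefore also cover ordinary, unrandomized control.

## 4. Learning under Tsallis Entropy when the Generator is Unknown

Fix $\gamma>0$ and an initial condition $(0,x_0,i_0)$. The agent knows $b,\sigma,r,h$ and observes $(X,\alpha)$.

A *learning rule* specifies a control for every $Q$, subject to one requirement. For each $t$, the conditional law of $(X_s,\pi_s)_{s\le t}$ given the regime path depends only on $(\alpha_s)_{s\le t}$, and not on $Q$. Its regret is $V(0,x_0,i_0)-J(0,x_0,i_0;\pi)$.

**Algorithm 1.** At each time $t\in(0,T]$:

1. Compute the frequencies $\hat\nu_t(i)=t^{-1}\int_0^t\mathbf 1_{\{\alpha_s=i\}}\,ds$.
2. Take the solution of (2.2) with $\lambda=\hat\nu_t$.
3. Use the density $\pi^{\hat\nu_t}(\cdot\mid t,X_t,\alpha_t)$.

The algorithm uses neither $Q$ nor $\varepsilon$. It defines a learning rule by the well-posedness noted after Lemma 2.3. Put
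$$\mathcal R_p(\varepsilon)=\begin{cases}\varepsilon\log(1/\varepsilon),&1\le p\le2,\\ \varepsilon^{p/(2p-2)},&p>2.\end{cases}$$

**Theorem 4.1.** *Let Assumption 2.1 hold, $\gamma>0$, $\varepsilon\in(0,1/2]$ and $\varepsilon(Q)\le\varepsilon$. The regret of Algorithm 1 is at most $C\mathcal R_p(\varepsilon)$, where $C$ depends only on $d,K,T,p,\gamma$.*

*Proof.* *Step 1: the empirical error.* For $v\in\mathbb R^L$, the process
$$M_t=\int_0^t(v_{\alpha_s}-\bar v)\,ds+(Gv)_{\alpha_t}-(Gv)_{\alpha_0}$$
is a martingale. Its increments over intervals of length at most $\varepsilon$ are bounded by $4\varepsilon|v|_\infty$. For $t\ge\varepsilon$ and $m\ge1$, Azuma's inequality gives
$$\Big\|\sum_i(\hat\nu_t(i)-\nu_i)v_i\Big\|_{L^m}\le C_m|v|_\infty\sqrt{\varepsilon/t}.\tag{4.1}$$

Let $E_t(z)=\sum_i(\hat\nu_t(i)-\nu_i)f_i(z)$ and $\mu'=\mu\beta/2$, with $\beta$ as in Lemma 2.3. Apply (4.1) to $f(z)$ and to $f(z)-f(z')$. By (3.3) and Kolmogorov's criterion, the $C^{\mu'}$ norm of $E_t$ on the product of $[0,T]$ with any unit cube has $L^m$ norm at most $C_m\sqrt{\varepsilon/t}$.

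Put $w(x)=(1+|x-x_0|^2)^{1/2}$ and $\Xi_t=\|E_t/w\|_{C^{\mu'}([0,T]\times\mathbb R^d)}$. Summing over a lattice of overlapping cubes, with $m>d$, gives
$$\|\Xi_t\|_{L^m}\le C_m\sqrt{\varepsilon/t}.\tag{4.2}$$

*Step 2: stability.* Fix $t$, and put $\lambda=\hat\nu_t$ and $u=U^\lambda-U^\nu$. Let $\pi_{i,\tau}(z)$ be the maximizer in $\mathcal H_i[U^\nu+\tau u](z)$. By the envelope theorem, $u(s,x)$ solves
$$u_s+\sum_i\lambda_i\int_0^1\big(A_i^{\pi_{i,\tau}}\circ u_{xx}+b_i^{\pi_{i,\tau}}\circ u_x\big)d\tau=-E_t,\qquad u(T,\cdot)=0.$$
By (2.3) and Lemma 2.3, the coefficients have $C^{\mu'}$ norm at most $C$. The equation for $u/w$ has the same property. Schauder estimates give $|u_x|+|u_{xx}|\le Cw\,\Xi_t$.

*Step 3: the total gap.* By Lemma 2.3, the gap of the algorithm at time $t$ is at most $C\min\{1,(w(X_t)\Xi_t)^{1+\beta}\}$. All moments of $w(X_t)$ are bounded. Hölder's inequality and (4.2) give
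$$\mathcal D(\pi)\le C\int_0^T\min\big\{1,(\varepsilon/t)^{(1+\beta)/2}\big\}\,dt\le C\mathcal R_p(\varepsilon).$$
The result follows from (3.20). ∎

## 5. Examples and Lower Bounds

In this section $d=1$, $\sigma=1$, $h=0$, $\mathcal A=[0,1]$, and the regimes are $\pm1$. For $|\vartheta|\le1/2$, let $Q^\vartheta$ jump into regime $j$ at rate $(1+j\vartheta)/\varepsilon$. Then
$$\nu_j=\tfrac12(1+j\vartheta),\qquad G=\tfrac\varepsilon2(I-\mathbf 1\nu),\qquad \varepsilon(Q^\vartheta)\le\varepsilon.$$

**The averaging error.** Take $\vartheta=0$, $b=0$ and $r(z,i,a)=i$. Then $U=0$ and $V(0,x,1)=\frac\varepsilon2(1-e^{-2T/\varepsilon})$. So the rate in Corollary 3.7 cannot be improved beyond order $\varepsilon$.

**The price of the generator.** The next theorem matches Theorem 4.1.

**Theorem 5.1.** *Fix $p\ge1$, $\gamma>0$ and $T>0$. There are $K,c>0$ such that, for every sufficiently small $\varepsilon$, some two-regime model satisfying Assumption 2.1 has the following property. Every learning rule started at $(0,0,1)$ has regret at least $c\mathcal R_p(\varepsilon)$ for some $Q$ with $\varepsilon(Q)\le\varepsilon$. For $p\le2$ the model does not depend on $\varepsilon$.*

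*Proof.* Constants in this proof depend on $p,\gamma,T$.

*Step 1: the model.* Put $\eta=1$ if $p\le2$, and $\eta=\varepsilon^{1/(2p-2)}$ if $p>2$. Choose a continuous density $\pi_0\le5$ that equals $\eta$ on $[1/2,1]$, taking $\pi_0\equiv1$ when $p\le2$. With $\phi(u)=-u\,l_p(u)$, set
$$b(a)=\sin(4\pi a)\mathbf 1_{[1/2,1]}(a),\qquad r_0(a)=\gamma\phi'(\pi_0(a)),\qquad r(z,i,a)=r_0(a)+i\sin x.$$
Assumption 2.1 holds with $K$ independent of $\varepsilon$. Also $\int b\,da=0$ and $\int b^2\,da=1/4$.

Here $f_i-\bar f=(i-\vartheta)\sin x$ is smooth. Lemma 3.2 and $\inf\mathcal D=0$ therefore give
$$V-J\ge\mathcal D(\pi)-C\varepsilon.\tag{5.1}$$

*Step 2: curvature of the Hamiltonian.* Let
$$\Psi(\xi)=\max_\pi\int\big[(\xi b+r_0)\pi-\gamma\phi(\pi)\big]\,da,$$
with maximizer $\pi_\xi$. By the choice of $r_0$, the maximizer at $\xi=0$ is indeed $\pi_0$.

Let $c_0$ be small and $|\xi|\le c_0\eta^{p-1}$. The formula in Lemma 2.3 gives $|\pi_\xi/\eta-1|\le Cc_0$ on $[1/2,1]$. In particular, $|\Psi'(\xi)|=|\int b\,\pi_\xi\,da|\le Cc_0$.

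For $|s|\le\eta/4$, use $\pi_\xi\pm sb$ as competitors at $\xi\pm\delta$. Since $\phi''(u)=pu^{p-2}$,
$$\Psi(\xi+\delta)+\Psi(\xi-\delta)-2\Psi(\xi)\ge\tfrac12\delta s-C\eta^{p-2}s^2.$$
Taking $s$ to be a small multiple of $\eta^{2-p}\delta$ yields
$$\Psi(\xi+\delta)+\Psi(\xi-\delta)-2\Psi(\xi)\ge c\,\eta^{2-p}\delta^2\quad\text{for }|\xi|,|\delta|\le c_0\eta^{p-1}.\tag{5.2}$$

*Step 3: separation of the gaps.* The averaged value $U^\vartheta$ solves
$$U_t+\tfrac12U_{xx}+\Psi(U_x)+\vartheta\sin x=0,\qquad U(T,\cdot)=0.$$
The difference $u=U^{\vartheta'}-U^\vartheta$ solves
$$u_t+\tfrac12u_{xx}+B(z)u_x+(\vartheta'-\vartheta)\sin x=0,$$
where $B$ is a mean of values of $\Psi'$. Thus $|B|\le1$. Duhamel's formula and Gronwall's inequality give $|u_x|\le C|\vartheta'-\vartheta|$.

Since $U^0_x=0$, we can choose $\vartheta_0=c_1\eta^{p-1}\le1/2$ so that $|U_x^\vartheta|\le c_0\eta^{p-1}$ whenever $|\vartheta|\le\vartheta_0$. For parameters in this range, $|B|\le Cc_0$. Duhamel's formula now gives
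$$u_x=(\vartheta'-\vartheta)\big[2(1-e^{-(T-t)/2})\cos x+O(c_0)\big].$$
Fix $c_0$ small. Then $|u_x|\ge c|\vartheta'-\vartheta|$ for $t\le T/2$ and $|x|\le1$.

Let $g^{\vartheta,\pi}$ denote the gap under $\vartheta$; it does not depend on the regime. On the same region, (5.2) shows that every density $\pi$ satisfies
$$g^{\vartheta,\pi}+g^{\vartheta',\pi}\ge\Psi(U_x^\vartheta)+\Psi(U_x^{\vartheta'})-2\Psi\Big(\frac{U_x^\vartheta+U_x^{\vartheta'}}2\Big)\ge c\,\eta^{2-p}(\vartheta'-\vartheta)^2.\tag{5.3}$$

*Step 4: testing.* Under $Q^\vartheta$ and $Q^{\vartheta'}$, the laws of $(\alpha_s)_{s\le t}$ have relative entropy at most $Ct(\vartheta'-\vartheta)^2/\varepsilon$. Put
$$\delta_t=\min\{\vartheta_0,\ c_2\sqrt{\varepsilon/t}\}$$
with $c_2$ small. Take $\vartheta\in[-\vartheta_0,0]$ and $\vartheta'=\vartheta+\delta_t$. By Pinsker's inequality and the definition of a learning rule, the two laws of $(X_t,\pi_t)$ are within $1/4$ in total variation.

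For $t\le t_*=\min\{T/2,1/16\}$, the bound $|b|\le1$ gives $\mathbb P(|X_t|\le1)\ge3/4$. Set $m_t(\vartheta)=\mathbb E^\vartheta g^{\vartheta,\pi_t}(t,X_t)$. Then (5.3) implies
$$m_t(\vartheta)+m_t(\vartheta+\delta_t)\ge c\,\eta^{2-p}\delta_t^2.$$
Integrate over $\vartheta\in[-\vartheta_0,0]$ and $t\le t_*$. By (5.1), the regret averaged uniformly over $[-\vartheta_0,\vartheta_0]$ is at least
$$c\,\eta^{2-p}\int_0^{t_*}\min\{\vartheta_0^2,\ \varepsilon/t\}\,dt-C\varepsilon.$$

If $p\le2$, then $\vartheta_0$ is a constant and the first term has order $\varepsilon\log(1/\varepsilon)$. If $p>2$, then $\vartheta_0=c_1\sqrt\varepsilon$ and the first term has order $\eta^{2-p}\varepsilon=\varepsilon^{p/(2p-2)}$. In both cases it dominates $C\varepsilon$ for small $\varepsilon$. ∎

## 6. Conclusion

For uniformly nondegenerate systems with compact actions and bounded smooth data, the generator affects the optimal value only through its stationary law, up to an error of order $\varepsilon\log(1/\varepsilon)$. This holds with controlled volatility, for any number of regimes, and at every temperature, including zero. With known coefficients and a fixed positive temperature, empirical regime frequencies achieve the minimax one-episode regret. Its order changes at the Tsallis index $p=2$.

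We have not decided whether the logarithm in Corollary 3.7 is necessary. The proof uses nondegeneracy and bounded coefficients, so it does not cover the mean–variance example of [23]. Learning $b$ and $\sigma$ together with the generator is also left open.
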